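# Tight Bounds on Monotone Likelihood Maximization in Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—The approximate steepest descent strategy of Cesa-Bianchi, Krogh, and Warmuth increases the likelihood at every iteration. We determine how fast a strategy can be if no point it evaluates may lower the likelihood. The basis functions are bounded, and the maximum likelihood estimate has norm at most $R$. Strategies are deterministic and see the reference density only through exact values of the log-partition function and its derivatives. In every fixed dimension, $\Theta(R^{2/3})$ evaluations are necessary and sufficient to come within relative entropy $1/10$ of the estimate. The original strategy can take order $R^2$, and unconstrained strategies take $O(\ln R)$. The lower bound allows derivatives of any fixed order, while the upper bound uses only values and gradients. In dimension one, with initial relative entropy at most $D_0\in[1,R]$, the answer is $\Theta(\sqrt R+(RD_0)^{1/3})$. This one-dimensional answer also holds for strategies that never move away from the estimate. The original strategy is shown to have that property too, which settles a question of its authors.**

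***Index Terms*—Exponential families, lower bounds, moment problems, monotone algorithms, oracle complexity.**

## I. Introduction

Suppose that an exponential family is to be fitted to a sample by a strategy that never lets the likelihood drop. How many iterations does this take? Cesa-Bianchi, Krogh, and Warmuth [1] gave such a strategy for bounded basis functions and bounded its gain per iteration. They asked whether its distance to the maximum likelihood estimate (MLE) eventually decreases as well. We show that it does, from the first step. Our main concern, however, is how far their strategy can be improved without giving up these guarantees. For an MLE of norm at most $R$ and a fixed small accuracy, we prove that in fixed dimension the best strategy with the first guarantee takes order $R^{2/3}$ evaluations. In dimension one the same holds for the second guarantee.

Monotone likelihood is also a main attraction of iterative scaling [2] and majorization methods [3]. Log-partition functions of bounded statistics are quasi-self-concordant [4], and regularized Newton steps minimize such functions in a number of iterations nearly linear in the diameter of the initial level set [5]. Accelerated second-order methods need about $R^{2/3}$ iterations [5], [6], but they evaluate extrapolated points that need not improve the likelihood. The exponent $2/3$ is known to be optimal for ball oracles [6] and for matrix games [7], [8]. Those lower bounds need a dimension that grows with the number of queries. In fixed dimension, cutting planes need only $O(\ln R)$ queries [9], so the obstruction found here has a different cause. We know of no earlier lower bound on the cost of monotonicity in exponential families.

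Our upper bound uses divided differences to bound a tail probability, in the tradition of Chebyshev systems [10]. Our lower bound is a quantitative relative of the fact that moments do not determine the lognormal law [11]. It uses a product vanishing at prescribed exponents, a device familiar from control theory [12].

We keep the setting of [1]. The basis functions $\Phi=\{\phi_1,\dots,\phi_d\}$ satisfy $|\phi_k|\le 1/(2\sqrt d)$, and $q^0$ is a reference density on $X$. Put
$$\psi(\theta)=\ln\int_X e^{\theta\cdot\phi}q^0,\qquad q_\theta=q^0e^{\theta\cdot\phi-\psi(\theta)},\qquad \alpha(\theta)=E_{q_\theta}[\phi].$$
If $\tilde\alpha$ is the sample mean of $\phi$, an MLE $\hat\theta$ is a minimizer of the *loss*
$$f(\theta)=\psi(\theta)-\tilde\alpha\cdot\theta .$$
The *error* of $\theta$ is $D(q_{\hat\theta}\|q_\theta)=f(\theta)-f(\hat\theta)$. Since $\|\phi\|\le1/2$,
$$\nabla f=\alpha-\tilde\alpha,\qquad \|\nabla f\|\le1,\qquad 0\preceq\nabla^2f\preceq I/4. \tag{1}$$
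Let $\mathcal P_d(R,D_0)$ be the class of problems having an MLE with $\|\hat\theta\|\le R$ and $D(q_{\hat\theta}\|q^0)\le D_0$. By (1) the second condition is void when $D_0=R$, and we then write $\mathcal P_d(R)$.

A *strategy of order $p$* is a deterministic rule that knows $\Phi$, the sample, the class, and the target error $\epsilon$. It starts at $\theta^0=0$. At each iterate it receives the derivatives of $\psi$ of orders $0,\dots,p$, and it has no other access to $q^0$. Every evaluated point is an iterate, including the trial points of a line search. The strategy of [1] has order 1, and Newton's method has order 2.

We call a strategy *ascending* if $f(\theta^{t+1})\le f(\theta^t)$, and *contracting* if $\|\theta^{t+1}-\hat\theta\|\le\|\theta^t-\hat\theta\|$, for all $t$ and all problems in the class. We count evaluations only.

## II. Description of the Strategy

Our strategies are built from a procedure of order 1 that advances along a segment without passing the minimum of $f$ on it. The step in [1] is justified by the current mean alone. Here earlier evaluations are used to certify much longer steps.

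The inputs are an evaluated point $\theta$, a unit vector $u$, a length $L$, and a tolerance $\gamma\in(0,1/2]$. Put $F(s)=f(\theta+su)$ and $G=-F'$. The function $G$ is nonincreasing, satisfies $G\le1$ and $|G'|\le1/4$, and varies by at most 1 over $\mathbb R$. The procedure visits points $0=s_0<s_1<\cdots$. Write $G_t=G(s_t)$ and $\delta_t=G_{t-1}-G_t$.

Fix $t$. Let $\xi=u\cdot(\phi-\alpha(\theta+s_tu))$, regarded as a random variable under $q_{\theta+s_tu}$. Then $E\xi=0$ and $|\xi|\le1$. Its moment generating function is
$$M(z)=Ee^{z\xi}=\exp\big(F(s_t+z)-F(s_t)+zG_t\big).$$
For real $z$ it follows that
$$\frac{M'(z)}{M(z)}=G_t-G(s_t+z),\qquad 0\le\ln M(z)\le|z|\,|G_t-G(s_t+z)|. \tag{2}$$
The values of $M$ at $z_j=s_{t-j}-s_t$ are already known. So is the divided difference
$$M_n=\sum_{j=0}^n\frac{M(z_j)}{\prod_{i\le n,\ i\ne j}(z_j-z_i)} .$$
An even integer $n$ with $2\le n\le t$ is *certified* at time $t$ if
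$$s_t-s_{t-n}\le n^2,\qquad \delta_t\le 1/n,\qquad 4e^nn^{2n}M_n\le\gamma. \tag{3}$$
Let $n_t$ be the largest certified integer, or 1 if there is none.

The procedure stops as soon as $G_t\le\gamma$ or $s_t=L$. Otherwise it moves to $s_{t+1}=\min(s_t+\ell_t,L)$, where
$$\ell_t=\begin{cases}\gamma&\text{if } t=0\text{ or }\delta_t>G_t/40\quad\text{(a restart)},\\ \min(2\ell_{t-1},\,n_t)&\text{otherwise.}\end{cases}$$
All the $\ell_t$ are at least $\gamma$, so the procedure terminates.

## III. Analysis

We first bound the number of steps of the procedure, and then prove the matching lower bounds.

*Lemma 1:* Let $n$ be even, with $2\le n\le t$ and $s_t-s_{t-n}\le n^2$.

(a) $\Pr(\xi>2/n)\le2n^{2n}M_n$.

(b) If $G$ varies by at most $1/(16n)$ on $[s_t-16n^2,\,s_t+16n^2]$, then $n^{2n}M_n\le(e/15)^n$.

*Proof:* We have $M_n=EP(\xi)$, where $P(\xi)$ is the divided difference of $z\mapsto e^{z\xi}$. Since $z_0=0$, the Hermite–Genocchi formula gives
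$$P(\xi)=\xi^n\int_{\tau_j\ge0,\ \sum\tau_j\le1}e^{\xi(\tau_1z_1+\cdots+\tau_nz_n)}\,d\tau\ \ge0 .$$
For $\xi>0$, replacing $z_1,\dots,z_n$ by $-n^2$ yields
$$P(\xi)\ge n^{-2n}\int_0^{n^2\xi}\frac{s^{n-1}e^{-s}}{(n-1)!}\,ds .$$
The integrand is a probability density with mean $n$. By Markov's inequality, the integral is at least $1/2$ when $\xi>2/n$. This proves (a).

For (b), use $M_n=(2\pi i)^{-1}\oint M(z)\prod_{j=0}^n(z-z_j)^{-1}dz$ on the circle $|z|=16n^2$. There $|M(z)|\le M(\operatorname{Re}z)\le e^n$ by (2), and $|z-z_j|\ge15n^2$ for $j\ge1$. □

*Theorem 1:* Every step of the procedure satisfies $G(s_{t+1})>0$, and therefore decreases $f$. If the procedure stops at $S$, and $\Delta=F(0)-F(S)$, the number of steps is
$$O\Big(\sqrt L+(L\Delta)^{1/3}+\ln^3\frac{L+2}{\gamma}\Big),$$
with an absolute constant. The final point $y=\theta+Su$ and the endpoint $c=\theta+Lu$ satisfy
$$\nabla f(y)\cdot(y-c)\le\gamma L. \tag{4}$$

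*Proof:* Inequality (4) follows from the stopping rule. At a restart, $G(s_{t+1})\ge G_t-\gamma/4>0$. At any other step, put $\ell=\ell_t$ and $n=n_t$. Then $\ell\le n$, $\ell\delta_t\le1$, and $\ell/2\le s_t-s_{t-1}$. By (2),
$$G_t-G(s_t+\ell)\le M'(\ell)=E[\xi(e^{\ell\xi}-1)].$$
By Lemma 1(a) and (3), the event $\xi>2/n$ contributes at most $e^n\Pr(\xi>2/n)\le\gamma/2$. (For $n=1$ this event is empty.) On its complement we use
$$\xi(e^{\ell\xi}-1)=(e^{\ell\xi}+e^{\ell\xi/2})\,\xi(1-e^{-\ell\xi/2})\le(e^2+e)\,\xi(1-e^{-\ell\xi/2}).$$
The right side is nonnegative for all $\xi$. By (2),
$$E[\xi(1-e^{-\ell\xi/2})]=-M'(-\ell/2)\le e^{1/2}\delta_t .$$
Hence $G_t-G(s_t+\ell)\le17\delta_t+\gamma/2<G_t$, which proves the first claim.

We now count the steps, assuming that there is at least one. Put $\kappa_0=\ln((L+2)/\gamma)$. Each restart after the first has $G_{t-1}>(41/40)G_t$, so there are $O(\kappa_0)$ restarts. Let $n_0$ be the least power of two that is at least $\log_2(4/\gamma)$. Let $n_1$ be the least power of two that is at least
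$$\max\big\{n_0,\ \min\{\sqrt L,\ (L^2/\Delta)^{1/3}\}\big\}.$$
For a power of two $n\in[n_0,n_1]$, the *intervals of rank $n$* are the intervals $[jn^2,(j+1)n^2)$. Such an interval $I$ is *flat* if $G$ varies by at most $1/(16n)$ on its $16n^2$-neighborhood $I^*$.

Let $I$ have rank $n$ and contain $\rho_I$ restarts. Suppose that $n_t\ge\nu$ at all steps starting in $I$ except the first $n$. Among these later steps, at most $n^2/\nu+1$ have $\ell_t\ge\nu$. Each of the others is a restart or doubles the preceding length, so there are at most $(1+\rho_I)(1+\log_2(\nu/\gamma))$ of them.

If $I$ is flat we may take $\nu=n$. Indeed, Lemma 1(b) and $4(e^2/15)^n\le4\cdot2^{-n}\le\gamma$ show that (3) holds once the $n$ preceding points lie in $I$. In every case we may take $\nu=1$. Thus $O(n+\rho_I\kappa_0)$ steps start in a flat interval, and $O(n^2+\rho_I\kappa_0)$ start in any interval.

Let $\beta_n$ be the number of nonflat intervals of rank $n$ that meet $[0,S]$. The sets $I^*$ of a given rank have bounded overlap, and $G$ has total variation at most 1. Hence $\beta_n=O(n)$.

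For a second estimate, fix $A>0$ and note that $0\le G\le\Delta/A$ on $[A,S]$. So $O(n\Delta/A)$ nonflat intervals have $I^*\subset[A,S]$. Only $O(1+A/n^2)$ intervals meet $[0,S]$ without having this property. Taking $A=n^{3/2}\sqrt\Delta$ gives
$$\beta_n=O\big(1+\sqrt{\Delta/n}\big).$$

Cover $[0,S]$ by intervals of rank $n_1$. Repeatedly split into four each nonflat interval of rank above $n_0$ that meets $[0,S]$. The resulting cover has at most $L/n_1^2+1$ flat intervals of rank $n_1$, at most $4\beta_{2n}$ flat intervals of each rank $n<n_1$, and $O(n_0)$ nonflat intervals of rank $n_0$. Summing over powers of two, the number of steps is
$$O\Big(\frac L{n_1}+n_1+\sum_{n_0\le n<n_1}\big(n+\sqrt{n\Delta}\big)+n_0^3+\kappa_0^2\Big).$$
By the choice of $n_0$ and $n_1$, this is the stated bound. □

In the next two corollaries $R\ge3$, $0<\epsilon\le1$, and $\kappa=\ln(R/\epsilon)$.

*Corollary 1:* On $\mathcal P_1(R,D_0)$, a strategy of order 1 that is both ascending and contracting reaches error at most $\epsilon$ in $O(\sqrt R+(RD_0)^{1/3}+\kappa^3)$ evaluations.

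*Proof:* Run the procedure from 0 in the descent direction, with $L=R$ and $\gamma=\epsilon/R$. It never passes $\hat\theta$, so it stops with $G(S)\le\gamma$. By convexity the error is at most $\gamma R$. Finally, $\Delta\le D_0$. □

For $d>1$ we insert the procedure into two known schemes: the center of gravity method [9], and accelerated descent with a line search [13].

*Corollary 2:* On $\mathcal P_d(R)$, ascending strategies of order 1 reach error at most $\epsilon$ in

(a) $O((dR)^{2/3}+d\kappa\sqrt R+d\kappa^4)$ evaluations, and in

(b) $O(\kappa^3R/\sqrt\epsilon)$ evaluations, independently of $d$.

*Proof:* Let $K_0$ be the ball of radius $R$ about 0, and take $\gamma=\epsilon/(8R)$.

(a) In round $i$, run the procedure from the current iterate toward the centroid $c_i$ of $K_i$. It ends at a point $y_i$ with gradient $g_i$. Stop if $g_i=0$. Otherwise put
$$K_{i+1}=\{\theta\in K_i:\ g_i\cdot(\theta-c_i)\le0\}.$$
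By convexity and (4), every removed point has loss at least $f(y_i)-\epsilon/2$.

A hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e<2/3$ of its volume on either side [14]. So after $jd$ rounds, $j\geq 1$, some point of $\hat\theta+(2/3)^j(K_0-\hat\theta)$ has been removed. By (1), the error is then at most $2R(2/3)^j+\epsilon/2$. This also holds for $j=0$. Stop at the first $j$ with $2R(2/3)^j\le\epsilon/2$, which is $O(\kappa)$.

For each earlier $j$, the loss falls by at most $4R(2/3)^j$ in rounds $jd,\dots,jd+d-1$. By concavity, the terms $(L\Delta)^{1/3}$ of these rounds sum to at most $d^{2/3}(8R^2(2/3)^j)^{1/3}$. Summing over $j$ and adding the other terms of Theorem 1 gives (a).

(b) Put $w_0=v_0=0$, $A_k=k^2$, and $a_k=2k+1$. In round $k$, run the procedure from $w_k$ toward $c_k=(A_kw_k+a_kv_k)/A_{k+1}$, ending at $y_k$ with gradient $g_k$. The next iterate is $w_{k+1}=y_k-4g_k$. Let $v_{k+1}$ be the projection of $v_k-a_kg_k$ onto $K_0$.

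By (1), $f(w_{k+1})\le f(y_k)-2\|g_k\|^2$. Hence $g_k\cdot(y_k-\hat\theta)\ge2\|g_k\|^2$, and so $\|w_{k+1}-\hat\theta\|\le\|y_k-\hat\theta\|$. By induction all the points lie within $2R$ of $\hat\theta$. The $k$th segment therefore has length $L_k\le4Ra_k/A_{k+1}\le 8R/(k+1)$.

Let $E_k=A_k(f(w_k)-f(\hat\theta))+\frac12\|v_k-\hat\theta\|^2$. Using $a_k^2\le4A_{k+1}$, convexity, and (4),
$$E_{k+1}-E_k\le A_kg_k\cdot(y_k-w_k)+a_kg_k\cdot(y_k-v_k)=A_{k+1}g_k\cdot(y_k-c_k)\le4R\gamma a_k .$$
The error of $w_k$ is thus at most $R^2/(2k^2)+\epsilon/2$, and $\lceil R/\sqrt\epsilon\rceil$ rounds suffice. Since $\Delta\le L_k$, round $k$ costs $O(L_k+\kappa^3)$ evaluations. Summing gives (b). □

We turn to the lower bounds. Until the end of Theorem 2, $X=[-1/2,1/2]$ carries Lebesgue measure and $\phi(x)=x$. The plan is to add a little mass near $x=1/2$ without changing any answer received so far. This mass makes the loss rise steeply a short distance ahead of the iterates.

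Let $b$ be the symmetric triangular function of height 1 supported on $[3/8,1/2]$. The following lemma is proved in the Appendix.

*Lemma 2:* For every integer $r\ge2$ there is a constant $C>0$ with the following property. Let $h\ge64r$, $1\le k\le h^2$, $\mu\in[0,1/8]$, and $\lambda_j\ge jh$ for $j=1,\dots,k$. Then there is a continuous function $v$ on $X$ such that

(i) $\int_Xx^ie^{-\lambda_jx}v(x)\,dx=0$ for $0\le i<r$ and $1\le j\le k$;

(ii) $v=b$ on $[1/4,1/2]$;

(iii) $|v(x)|\le\exp(Ch-h^3(x-\mu)^2)$ on $[-1/2,1/4]$.

Fix $p\ge1$. Take $C$ from Lemma 2 with $r=p+1$, and put $K=16(C+3)$. Call $q^0$ *$h$-spread up to $Y$* if it is even and, for each $y\in[0,Y]$, there is $\mu\in[0,1/8]$ with
$$q_y(x)\ge\exp(-h-h^3(x-\mu)^2)\quad\text{on }X. \tag{5}$$

*Lemma 3:* Let $h\ge64(p+1)$, $t+1\le h^2$, and $0\le\tilde\alpha\le1/8$. Let $q^0$ be $h$-spread up to $Kh(t+1)$. Suppose that $\theta^0=0$ and $\theta^j\le Khj$ for $j\le t$. Put
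$$\bar\theta=\max_{j\le t}\theta^j,\qquad\Lambda=Kh(t+1)-\bar\theta .$$
Then there is a reference density $q^\sharp$ whose loss $f^\sharp$ has the same derivatives of orders $0,\dots,p$ as $f$ at $\theta^0,\dots,\theta^t$, and satisfies
$$f^\sharp(\theta)>f(\bar\theta)+h\qquad\text{for all }\theta\ge\bar\theta+\Lambda/2. \tag{6}$$

*Proof:* Note that $\Lambda\ge Kh$. Put $y=\bar\theta+\Lambda/8$. For $j\le t$,
$$y-\theta^j\ge\tfrac18\big(Kh(t+1)-\theta^j\big)\ge h(t+1-j).$$
Apply Lemma 2 with $\lambda_{t+1-j}=y-\theta^j$ and with $\mu$ as in (5). Define
$$q^\sharp(x)=e^{\psi(y)-yx}\big(q_y(x)+e^{-(C+1)h}v(x)\big).$$
This function is nonnegative by (ii), (iii), and (5). The difference $q^\sharp-q^0$ is a multiple of $e^{-yx}v(x)$. By (i), it is orthogonal to $x^ie^{\theta^jx}$ for $i\le p$ and $j\le t$. Since $\theta^0=0$, it follows that $q^\sharp$ is a density, and the derivatives agree as claimed.

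For $s\ge0$ we have $\int be^{sx}\ge e^{3s/8}/16$. As $\tilde\alpha\le1/8$, integrating over $[3/8,1/2]$ alone gives
$$f^\sharp(y+s)\ge f(y)-(C+2)h+s/4 .$$
Since $q^0$ is even, $f'\ge-1/8$ on $[0,\infty)$, so $f(y)\ge f(\bar\theta)-\Lambda/64$. For $s\ge3\Lambda/8$ we obtain
$$f^\sharp(y+s)-f(\bar\theta)\ge5\Lambda/64-(C+2)h>h .\qquad\square$$

The lower bound holds even if the loss is allowed to rise by a prescribed amount $B$.

*Theorem 2:* For every $p\ge1$ there are $c>0$ and $R_0$ such that, for $R\ge R_0$ and $1\le D_0\le R$, some problem in $\mathcal P_1(R,D_0)$ has the following property. Let $B\ge1$. Consider any strategy of order $p$ such that, on all of $\mathcal P_1(R,D_0)$, each step satisfies at least one of
$$f(\theta^{t+1})\le\min_{j\le t}f(\theta^j)+B,\qquad|\theta^{t+1}-\hat\theta|\le\min_{j\le t}|\theta^j-\hat\theta|. \tag{7}$$
On that problem, the error of $\theta^t$ exceeds $1/10$ for all
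$$t\le c\min\big\{R/B,\ \sqrt R+(RD_0)^{1/3}\big\}.$$

*Proof:* Put $h_0=2\min\{\sqrt R,(R^2/D_0)^{1/3}\}$, so that $h_0^3\ge8R$. We choose an even density $q^0$ and let the sample be the single point $\tilde\alpha=\alpha(R)$. Then $\hat\theta=R$. We shall check that, for large $R$,
$$0<\tilde\alpha\le\min\{1/8,\,D_0/R\},\qquad f(R/2)-f(R)>1/10, \tag{8}$$
and that $q^0$ is $h_0$-spread up to $R/2$. Since $\psi\ge0$, the initial error is at most $\tilde\alpha R\le D_0$, so the problem is in the class. In both cases below, truncation to $X$ changes $\psi$ and $\alpha$ on $[0,R]$ by amounts exponentially small in $R$.

If $D_0\ge\sqrt R$, take $q^0\propto e^{-x^2/(2\sigma^2)}$ with $\sigma^2=D_0/(8R^2)$. Then $q_y$ is a truncated normal density with center $\mu=y\sigma^2$. We have $\tilde\alpha\le R\sigma^2$ and $f(R/2)-f(R)=D_0/64+o(1)$, which gives (8). Inequality (5) holds because $2\pi\sigma^2\le1$ and $1/(2\sigma^2)\le h_0^3$.

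If $D_0<\sqrt R$, take $q^0\propto e^{-2R|x|}$. Without truncation, $\psi(\theta)$ would equal $-\ln(1-\theta^2/(4R^2))$. Hence $R\tilde\alpha=2/3+o(1)$ and
$$f(R/2)-f(R)=\tfrac13+\ln\tfrac45+o(1)=0.110\ldots+o(1),$$
which gives (8). For $y\in[0,R/2]$ we have $q_y(x)\ge e^{-3R|x|}$. Since $h_0+h_0^3x^2\ge2h_0^2|x|=8R|x|$, inequality (5) holds with $\mu=0$.

Put $h=\max\{h_0,B\}$ and $T=R/(2Kh)$. Then $q^0$ is also $h$-spread up to $R/2$, and $T\le h^2$. We show by induction that $\theta^t\le Kht$ for $t\le T$.

Assume this up to $t$, where $t+1\le T$, and take $q^\sharp$ from Lemma 3. Its loss has negative derivative at $\bar\theta$, because $\bar\theta<R$. By (6), its MLE $\theta^\sharp$ lies in $(\bar\theta,\bar\theta+\Lambda/2)\subset(0,R)$. By convexity, its initial error is at most $|f'(0)|R=\tilde\alpha R\le D_0$. The new problem is therefore in $\mathcal P_1(R,D_0)$.

The strategy receives the same answers on the two problems, so it chooses the same $\theta^{t+1}$. Suppose that $\theta^{t+1}>\bar\theta+\Lambda$. On the new problem, the first condition in (7) then fails by (6). The second fails because $\theta^{t+1}-\theta^\sharp>\Lambda/2>\theta^\sharp-\bar\theta$. Hence $\theta^{t+1}\le\bar\theta+\Lambda=Kh(t+1)$, which completes the induction.

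For $t\le T$ we thus have $\theta^t\le R/2$, and the error exceeds $1/10$ by (8). Finally, $R/h_0\ge(\sqrt R+(RD_0)^{1/3})/4$, so $c=1/(8K)$ works. □

The hard problem does not depend on the strategy. An unevaluated final guess does not help either, since a guess with error at most $1/10$ satisfies the first condition in (7). The term $R/B$ is attained up to an additive logarithm: take steps of length $B$ until the derivative changes sign, and then bisect.

In higher dimensions an extra argument is needed. A strategy could deliberately worsen one coordinate while improving another, and later use that reserve to pay for a risky step.

*Corollary 3:* Fix $d,p\ge1$ and $\epsilon\in(0,1/10]$, and let $R\to\infty$. The least worst-case number of evaluations in which an ascending strategy of order $p$ reaches error at most $\epsilon$ on $\mathcal P_d(R)$ is $\Theta(R^{2/3})$. On $\mathcal P_1(R,D_0)$ it is $\Theta(\sqrt R+(RD_0)^{1/3})$, uniformly for $1\le D_0\le R$, and the same is true there for contracting strategies.

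*Proof:* In view of Corollaries 1 and 2(a) and Theorem 2, only the lower bound for $d>1$ remains. Take $X=[-1/2,1/2]^d$, the linearly independent functions $\phi_k=x_k/\sqrt d$, and a product reference density. With $\vartheta=\theta/\sqrt d$, the loss is a sum $\sum_kf_k(\vartheta_k)$.

Let the first factor be the problem of Theorem 2 with both parameters equal to $R_1=R/\sqrt d$. Put $h_1=2R_1^{1/3}$ and $T=R_1/(2Kh_1)$. Let each other factor have density proportional to $e^{-2R_2|x|}$ and sample point 0, so that $f_k\ge0$ for $k\ge2$. As shown above, these densities are $h_2$-spread up to $R_2/2$, where $h_2=2\sqrt{R_2}$. Since $h_2/R_2\to0$, we can choose $R_2$ so large that
$$h_2\ge R_1,\qquad Kh_2T\le R_2/2,\qquad f_k\le1/d\ \text{ on }[-Kh_2T,Kh_2T]\quad(k\ge2).$$

We claim that $\vartheta_1^t\le Kh_1t$ and $|\vartheta_k^t|\le Kh_2t$ for $k\ge2$ and $t\le T$. At the first violation, apply Lemma 3 to the offending factor, after a reflection if necessary. This changes none of the earlier answers.

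If that factor has $k\ge2$, the MLE is unchanged, because the derivative at 0 is preserved. By (6), the loss at the new iterate exceeds $h_2-R_1\ge0=f(0)$. If $k=1$, the new problem is in the class as in Theorem 2. The loss at the new iterate exceeds $f_1(\bar\vartheta_1)+h_1$, which is more than the loss at the earlier iterate whose first coordinate is the maximum $\bar\vartheta_1$. Both cases contradict ascent.

Thus $\vartheta_1^t\le R_1/2$ for $t\le T=R_1^{2/3}/(4K)$, and the error exceeds $1/10$. □

Finally, we place the strategy of [1] on this scale. With $g=\nabla f(\theta^t)$ and $G=\|g\|\in(0,1)$, its update is $\theta^{t+1}=\theta^t-\eta g$, where $\eta=\tanh^{-1}(G)/G$. Theorem 1 of [1] states that this lowers $f$ by at least $\frac12\ln\frac1{1-G^2}$.

*Proposition 1:* If an MLE exists, the strategy of [1] satisfies $\|\theta^{t+1}-\hat\theta\|<\|\theta^t-\hat\theta\|$ for every $t\ge0$ with $g\ne0$. On $\mathcal P_d(R)$ its error after $t$ steps is at most $2R^2/t$. For large $R$, there is a problem in $\mathcal P_1(R,1)$ on which its error exceeds $1/10$ for all $t\le R^2/4$.

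*Proof:* By convexity, the quoted bound, and a comparison of power series,
$$2g\cdot(\theta^t-\hat\theta)\ge2\big(f(\theta^t)-f(\hat\theta)\big)\ge\ln\frac1{1-G^2}>G\tanh^{-1}(G)=\eta G^2 .$$
Expanding $\|\theta^t-\eta g-\hat\theta\|^2$ gives the first claim. The error $e_t$ therefore satisfies $e_t\le GR$, so $e_t-e_{t+1}\ge G^2/2\ge e_t^2/(2R^2)$. This gives $e_t\le2R^2/t$.

For the density proportional to $e^{-2R|x|}$ in Theorem 2, we have $G\le1/R$ on $[0,R]$. Each step there has length at most $2/R$, and the last claim follows from (8). □

## IV. Conclusions

In fixed dimension and at fixed small accuracy, the $R^2$ iterations of approximate steepest descent can be reduced to order $R^{2/3}$, and no further, if every evaluation must preserve the likelihood. Without this requirement $O(\ln R)$ evaluations suffice, so its cost is exponential. Derivatives of higher fixed order do not change the answer.

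Our upper bounds assume exact arithmetic, and we make no claim that the high-order divided differences are numerically stable. We have not determined the best rate for contracting strategies when $d\ge2$, or for randomized strategies that may occasionally violate monotonicity. The main open problem is the dimension-free rate of ascending strategies. At fixed small accuracy, Theorem 2 and Corollary 2(b) place it between $R^{2/3}$ and $R\ln^3R$.

## Appendix

*Proof of Lemma 2.* Put
$$Q(z)=\prod_{j=1}^k\big(1-z^2/\lambda_j^2\big)^r ,$$
and note that $Q(i\tau)\ge1$ for real $\tau$. A symmetric triangle centered at 0 has a nonnegative Fourier transform. Hence $b(x)=\int e^{i\tau x}\hat b(\tau)\,d\tau$ with $\int|\hat b|=1$. Define
$$u(x)=\int_{\mathbb R}e^{i\tau x}\frac{\hat b(\tau)}{Q(i\tau)}\,d\tau .$$
This real function has bounded continuous derivatives up to order $2rk$. It satisfies $Q(\partial)u=b$, where $\partial=d/dx$.

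Let $n=\lceil h^3/32\rceil$, so that $n\ge2rk$. Let $\chi$ be the distribution function with density $c_n(1-64(x-\mu)^2)_+^n$. The normalizing constant satisfies $c_n\le4(n+1)\le h^3$. The function $\chi$ has $n$ continuous derivatives. It equals 0 for $x\le\mu-1/8$ and 1 for $x\ge\mu+1/8$. Set
$$v=Q(\partial)(\chi u).$$
Then $v=0$ for $x\le\mu-1/8$ and $v=b$ for $x\ge\mu+1/8$. In particular, $v$ is supported in $X$ and (ii) holds.

For $\lambda>0$, integration by parts gives
$$\int e^{-\lambda x}v\,dx=Q(\lambda)\int e^{-\lambda x}\chi u\,dx .$$
The last integral is analytic in $\lambda$, and $Q$ has a zero of order at least $r$ at each $\lambda_j$. Differentiating in $\lambda$ proves (i).

It remains to prove (iii) for $|x-\mu|\le1/8$. There $b=0$, so Leibniz's rule gives
$$v=\sum_{l\ge1}\chi^{(l)}\,\frac{Q^{(l)}(\partial)u}{l!}. \tag{9}$$
For real $\tau$ and complex $\zeta$,
$$\left|\frac{Q(i\tau+\zeta)}{Q(i\tau)}\right|\le\prod_{j=1}^k\Big(1+\frac{2|\tau||\zeta|}{\lambda_j^2+\tau^2}\Big)^r\Big(1+\frac{|\zeta|^2}{\lambda_j^2}\Big)^r\le e^{\omega|\zeta|},\qquad\omega=\frac{2\pi r}h .$$
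The second inequality uses $\lambda_j\ge jh$ together with
$$\sum_{j\ge1}\frac{2|\tau|}{j^2h^2+\tau^2}\le\frac\pi h,\qquad\prod_{j\ge1}\Big(1+\frac{a^2}{j^2}\Big)=\frac{\sinh\pi a}{\pi a}\le e^{\pi a}\quad(a>0).$$
Cauchy's estimate on $|\zeta|=l/\omega$, inserted in the Fourier integral for $u$, now gives
$$\frac{|Q^{(l)}(\partial)u|}{l!}\le\Big(\frac{e\omega}l\Big)^l. \tag{10}$$

Put $s=x-\mu$. For complex $z$ with $|z-s|=\rho$,
$$|1-64z^2|\le1-64s^2+64(2|s|\rho+\rho^2)\le1-32s^2+192\rho^2 .$$
A second application of Cauchy's estimate yields
$$|\chi^{(l)}(x)|\le c_n(l-1)!\,\rho^{1-l}\exp(-h^3s^2+192n\rho^2). \tag{11}$$
Take $\rho=2e\omega$. By (10) and (11), the $l$th term of (9) is at most $2^{-l}c_n\rho\exp(192n\rho^2-h^3s^2)$ in absolute value. Since $n\rho^2=O(r^2h)$ and $c_n\rho=O(rh^2)$, summing over $l$ proves (iii), with $C=O(r^2)$. □
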